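\documentclass[sigconf,nonacm]{acmart}
\usepackage{dsfont}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\Hel}{\mathrm{Hel}}
\setcopyright{none}

\begin{document}

\title{Posterior Diversity: The Exact Outcome of Linkage via a Submodular Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine what an optimal adversary learns by linking generalized datasets that have users in common. The known composition theorem for $(\ell,\delta)$-diversity covers an adversary who intersects lists of sensitive values; ours knows who is in each dataset and uses every published count. We allow arbitrary generalizations, arbitrary priors on a fixed alphabet, and independent participation with arbitrary probabilities bounded away from one. We first prove a zero--one law. When there are far fewer published equivalence classes than users, and away from transition points, the posterior of almost every user is her prior restricted to one block of a partition of the sensitive values. These partitions, one per user, jointly minimize an explicit submodular function, whose minimum is the information leaked. We then show that the partitions can be computed in polynomial time, so that the outcome of the best attack can be predicted before any data is collected. Next, we derive a sharp entropy budget for releases, beyond which diversity falls along an explicit staircase, with the rarest values exposed first. Finally, under regularity conditions, we prove that within this budget the leakage about \emph{each} user adds up over her releases, at a rate of $O(1/v)$ per class of expected size $v$.
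\end{abstract}

\maketitle

\section{Introduction}
Hospitals and other data owners commonly release microdata after \emph{generalization}: quasi-identifiers are binned into equivalence classes, and the sensitive values in each class are published unchanged. The usual safeguard is $\ell$-diversity \cite{ldiv}, which asks for $\ell$ distinct values in every class or, in its entropy form, for entropy at least $\ln \ell$. Ganta, Kasiviswanathan, and Smith \cite{gks} showed that this safeguard can fail for a user who appears in several releases, since an adversary can intersect the lists of values in her classes.

Rameshwar and Tandon \cite{rt} recently gave a composition theorem against this attack. If $t$ owners apply a suitable common generalization to i.i.d.\ samples, then $\ell$ values survive every intersection with probability at least $1-t\delta$, where $\delta$ is exponentially small in the sample size. They asked how entropy $\ell$-diversity degrades upon linkage. An answer must account for the published \emph{counts}, which an adversary can exploit even when every value survives (see Table \ref{tab:attack}). We hence ask the question behind both works: \emph{what does an adversary who uses all the releases optimally know about each user?}

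\begin{table}[h]
\centering
\begin{tabular}{||c|c|c||}
\hline
Dataset & Users in the class & Published diseases\\
\hline\hline
$\overline{\mathcal D}_1$ & 1, 2 & Asthma, Cancer\\
$\overline{\mathcal D}_2$ & 1, 3 & Asthma, Cancer\\
$\overline{\mathcal D}_3$ & 1, 2, 3 & Asthma, Asthma, Cancer\\
\hline
\end{tabular}
\caption{Both diseases survive the intersection. Adding the first two rows and subtracting the third shows that user 1 has cancer.}
\label{tab:attack}
\end{table}

In this work, we answer this question when users join datasets independently. The owners may use different generalizations, every user may have her own prior, and every user--dataset pair may have its own participation probability. One might expect the posteriors in such a system to be arbitrary. We show instead (Theorem \ref{thm:main}) that linkage acts on almost every user as a \emph{generalization of her sensitive attribute}. There is a partition $\sigma_i$ of the sensitive values such that the adversary learns which block contains the value of user $i$, and nothing more about it. The partitions minimize an explicit submodular function, and we compute them in polynomial time (Proposition \ref{prop:audit}). By contrast, deciding whether a given set of Boolean sums discloses some value is coNP-hard \cite{kpr}.

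The characterization also yields a rule for composition. A class of expected size $v$ charges each of its members about $(\ln v)/(2v)$ nats. If all expected charges are below a budget determined by the priors, almost nobody is affected, and this budget is sharp (Corollary \ref{cor:stair}). Users can thus appear in order $v/\ln v$ releases each, whereas the intersection attack is resisted for exponentially many. For regular systems, which include contiguous generalizations with classes of comparable size, we strengthen ``almost nobody'' to an additive bound for every user (Theorem \ref{thm:comp}).

The closest earlier work is on the \emph{pooled data} problem, which is the case of one class, one prior, and one participation probability. El Alaoui et al.\ \cite{alaoui} and Scarlett and Cevher \cite{sc} determined how many histograms are needed to recover all the values. Their threshold is the last step of our staircase, and the first disclosures can occur much earlier. Our upper bound on information extends the genie argument of \cite{sc}, and our treatment of collision probabilities by Fourier inversion and spanning trees follows \cite{alaoui}. The main new step, Lemma \ref{lem:key}, uses the Fourier variables to select a partition for each user, and so needs no symmetry among users. All-or-nothing transitions are known for symmetric sparse models \cite{rxz,nwz}, and staircases of such transitions for planted subgraphs \cite{lprz}. On the privacy side, reconstruction from counts goes back to Dinur and Nissim \cite{dn}. Composition bounds for noise-free answers have been proved when the database is refreshed between queries \cite{bhaskar}, and when the queries use disjoint, hidden subsamples \cite{br}. Here the data is fixed, and the samples overlap and are known.

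Section \ref{sec:prelim} sets up the model, and Section \ref{sec:main} proves the zero--one law. Section \ref{sec:robust} contains the algorithm, the budget, and the composition theorem. Section \ref{sec:num} evaluates the thresholds for some priors, and Section \ref{sec:conc} lists what remains open.

\section{Notation and Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and measure entropy in nats. The sensitive alphabet is $\cS=[d]$, with $d\geq2$, and $\be_s$, $s\in\cS$, is the standard basis of $\mathbb R^d$. We use $\preceq$ for the positive semidefinite order, and set $\Hel^2(P,Q):=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

For a partition $\sigma$ of $\cS$, let $\sigma(s)$ be the block containing $s$, let $|\sigma|$ be the number of blocks, and let $r(\sigma):=d-|\sigma|$. The \emph{trivial} partition has one block. We write $\sigma\wedge\sigma'$ for the coarsest common refinement and $\sigma\vee\sigma'$ for the finest common coarsening. Let $V(\sigma)$ be the span of the vectors $\be_s-\be_{s'}$ with $s,s'$ in a common block, and let $\Pi(\sigma)$ be the orthogonal projection onto it. Then $\dim V(\sigma)=r(\sigma)$ and $V(\sigma\vee\sigma')=V(\sigma)+V(\sigma')$.

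\subsection{Releases: Formal Definitions}
Consider a population of $n$ users with known quasi-identifiers $\mathbf q_i$ and independent sensitive attributes $X_i\sim\pi_i$. The priors $\pi_i$ are arbitrary, so they can encode background knowledge about individual users. Each of $t$ owners fixes a generalization in advance. A \emph{cell} is an equivalence class of one of the datasets, and we index the cells of all datasets by $j\in[m]$. Let $A_{ji}=1$ if cell $j$ contains the record of user $i$, and $A_{ji}=0$ otherwise.

\begin{assumption}
The $A_{ji}$ are independent of each other and of $X$, and $w_{ji}:=\Pr[A_{ji}=1]\leq1-\rho$ for a fixed $\rho>0$.
\end{assumption}

Thus $w_{ji}=0$ if $\mathbf q_i$ lies outside the class. Any fixed pattern of overlaps satisfies the assumption once each record is independently missing with probability $\rho$. The \emph{support} of cell $j$ is $\{i:w_{ji}>0\}$, and its expected size is $v_j:=\sum_iw_{ji}$, which we take to be positive. The cell publishes the histogram $Y_j=Y_j(X)$, where
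\[
Y_j(x):=\sum_iA_{ji}\be_{x_i}.
\]
If the population is drawn i.i.d.\ from $P_{\mathbf Q,S}$ and each owner samples it at a constant rate, then every dataset is an i.i.d.\ sample (of random size), as in \cite{rt}, and $\pi_i=P_{S|\mathbf Q=\mathbf q_i}$. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and $\rho$.

\subsection{Problem Formulation}
The adversary knows the priors, the memberships $A$, and the releases $Y$. Its knowledge of user $i$ is the posterior
\[
\mu_i(s):=\Pr[X_i=s\mid A,Y].
\]
We write $P_A(y):=\Pr[Y=y\mid A]$. The following definition applies entropy $\ell$-diversity \cite{ldiv} to the posterior, with a failure probability as in \cite{rt}.

\begin{definition}[Posterior $(\ell,\delta)$-diversity]
User $i$ has posterior $(\ell,\delta)$-diversity if the entropy of $\mu_i$ is at least $\ln\ell$ with probability at least $1-\delta$.
\end{definition}

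Our goal is to determine the $\mu_i$ when $m/n$ is small. Since a cell can carry order $\ln v_j$ nats, this regime includes both complete secrecy and complete disclosure.

\section{Exact Degradation of Diversity Upon Linkage}
\label{sec:main}
A \emph{profile} $\sigma=(\sigma_1,\ldots,\sigma_n)$ assigns a partition of $\cS$ to each user. The operations $\wedge$ and $\vee$ act on profiles coordinatewise. Let $H_i(\sigma_i)$ be the entropy of the random block $\sigma_i(X_i)$, and let $\sH(\sigma):=\sum_iH_i(\sigma_i)$. For each cell $j$, draw users $I_1,I_2,\ldots$ independently with $\Pr[I_k=i]=w_{ji}/v_j$, and define
\[
G_j(\sigma):=\sum_{k=1}^{\lceil v_j\rceil}\frac1{2k}\,\E\, r(\sigma_{I_1}\vee\cdots\vee\sigma_{I_k}),\qquad G:=\sum_jG_j .
\]
Informally, $\sH(\sigma)$ is the cost of describing every user's block, and $G(\sigma)$ is the cost of describing the histograms once the blocks are known. Set
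\[
F_\lambda:=\lambda\sH+G,\qquad F:=F_1,\qquad f(\lambda):=\min_\sigma F_\lambda(\sigma).
\]
Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $1\leq m\leq n$ and $\xi:=\sqrt{(m/n)\ln(en/m)}$.
\begin{enumerate}
\item[(a)] We have $|I(X;A,Y)-f(1)|\leq C\xi n$.
\item[(b)] Let $\sigma^*$ be a profile, let $\eta\in(0,1)$, and let
\[
\Delta:=F(\sigma^*)+f(1)-f(1-\eta)-f(1+\eta).
\]
Then
\[
\frac1n\sum_i\E\big\|\mu_i-\pi_i(\cdot\mid\sigma_i^*(X_i))\big\|_2^2\leq C\sqrt\xi+\frac{C\xi}\eta+\frac{4\Delta}{\eta n}.
\]
\end{enumerate}
\end{theorem}

If $\sigma^*$ minimizes both $F_{1-\eta}$ and $F_{1+\eta}$, then $\Delta=0$. For fixed $\eta$ and $m=o(n)$, the theorem then identifies the posterior of all but $o(n)$ users.

\begin{remark}
For a minimizer $\sigma^*$ of $F$, the last term matters only near a transition. Indeed, $f$ is concave with slopes in $[0,n\ln d]$, and $\Delta/\eta$ is at most the drop in slope across $[1-\eta,1+\eta]$. Repeating all releases for $k$ independent rounds multiplies $G$ by $k$, which moves this window to $[(1-\eta)/k,(1+\eta)/k]$. For $\eta\leq1/2$, the values of $k$ with $\Delta>\epsilon\eta n$ hence lie in at most $(\ln d)/\epsilon$ intervals of relative length $O(\eta)$. Some exception is unavoidable, since at a transition $F$ has very different minimizers.
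\end{remark}

The proof uses three lemmas. The first shows that $F_\lambda$ is submodular, and relates $G_j$ to the matrix $L_j(\sigma):=\sum_iw_{ji}\Pi(\sigma_i)$.

\begin{lemma}
\label{lem:struct}
For $\Phi\in\{\sH,G\}$ and all profiles $\sigma,\sigma'$, we have
\[
\Phi(\sigma\wedge\sigma')+\Phi(\sigma\vee\sigma')\leq\Phi(\sigma)+\Phi(\sigma').
\]
Furthermore, $|G_j(\sigma)-\frac12\ln\det(I+L_j(\sigma))|\leq C$ for every $j$.
\end{lemma}
\begin{proof}
The block $(\sigma_i\vee\sigma_i')(X_i)$ is a function of $\sigma_i(X_i)$ and also of $\sigma_i'(X_i)$. Its entropy is thus at most their mutual information, which is the claim for $\sH$. For $G$, fix a set $T$ of users, and let $V=\sum_{i\in T}V(\sigma_i)$ and $V'=\sum_{i\in T}V(\sigma_i')$. The corresponding space for $\sigma\vee\sigma'$ is $V+V'$, and that for $\sigma\wedge\sigma'$ lies in $V\cap V'$. Taking dimensions and averaging gives the claim.

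Next, let $1\geq\alpha_1\geq\cdots\geq\alpha_d$ be the eigenvalues of $L_j/v_j=\E\,\Pi(\sigma_{I_1})$. Let $M_k=\sum_{a\leq k}\Pi(\sigma_{I_a})$, whose rank is $r(\sigma_{I_1}\vee\cdots\vee\sigma_{I_k})$, and let $p_{k,l}=\Pr[\operatorname{rank}M_k\geq l]$. We claim that
\begin{equation}
\label{eq:rank}
p_{k,l}\leq Ck\alpha_l\quad\text{and}\quad1-p_{k,l}\leq C/(k\alpha_l).
\end{equation}
If $M_k$ has rank at least $l$, then its $l^{\text{th}}$ eigenvalue is at least $c$, because there are finitely many sets of partitions. The trace of $M_k$ on the span of the eigenvectors for $\alpha_l,\ldots,\alpha_d$ is then at least $c$. This trace has mean at most $kd\alpha_l$, so Markov's inequality gives the first bound. If $M_k$ has rank less than $l$, the trace of $\Pi(\sigma_{I_{k+1}})$ on $\ker M_k$ has conditional mean at least $\alpha_l$ and is at most $d$. The rank therefore increases with probability at least $\alpha_l/d$. It reaches $l$ in expected time at most $d^2/\alpha_l$, which gives the second bound.

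By \eqref{eq:rank}, the sum $\sum_{k\leq\lceil v_j\rceil}p_{k,l}/k$ is within $C$ of the sum of $1/k$ over $1/\alpha_l<k\leq\lceil v_j\rceil$, and hence within $C$ of $\ln(1+v_j\alpha_l)$. Summing over $l$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:upper}
We have $I(X;A,Y)=H(Y\mid A)\leq f(1)+Cm$.
\end{lemma}
\begin{proof}
The equality holds since $A$ is independent of $X$ and $Y$ is a function of $(A,X)$. For any profile, writing $\sigma(X)$ for the vector of blocks,
\[
H(Y\mid A)\leq\sH(\sigma)+\sum_jH(Y_j\mid A,\sigma(X)).
\]
Given $A$ and $\sigma(X)$, the covariance of $Y_j$ is $\preceq\sum_iA_{ji}\Pi(\sigma_i)$. An integer vector with covariance $\Sigma$ has entropy at most $\frac12\ln\det(I+\Sigma)+C$; to see this, add a uniform point of the unit cube and compare with a Gaussian. By concavity of $\ln\det$, the $j^{\text{th}}$ term is at most $\frac12\ln\det(I+L_j(\sigma))+C$. Now apply Lemma \ref{lem:struct}.
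\end{proof}

The third lemma controls the assignments that the adversary cannot tell from the true one. Given functions $g_i:\cS^2\to[-1,1]$, let $g(x,x'):=\sum_ig_i(x_i,x_i')$ and
\[
Z_g(x):=\sum_{x'}\Pr[X=x']\cdot\Pr_A[Y(x')=Y(x)]\cdot e^{g(x,x')}.
\]
Let $X_i^\sigma$ be a fresh draw from $\pi_i(\cdot\mid\sigma_i(X_i))$, and let
\[
\Psi_g(\sigma):=\sum_i\E\ln\E\big[e^{g_i(X_i,X_i^\sigma)}\mid X_i\big].
\]

\begin{lemma}
\label{lem:key}
Let $1\leq m\leq n$ and $u\geq0$. With probability at least $1-e^{-cu^2/n}$,
\[
\ln Z_g(X)\leq\max_\sigma\,[\Psi_g(\sigma)-F(\sigma)]+C\xi n+u.
\]
Consequently, $\E\ln Z_g(X)\leq\max_\sigma[\Psi_g(\sigma)-F(\sigma)]+C\xi n$.
\end{lemma}
\begin{proof}
Put $\epsilon=m/n$ and $\Lambda=\ln(en/m)$, so that $m\Lambda=\xi^2n\leq\xi n$. Let $\theta_{j,s}$, for $j\in[m]$ and $s\in\cS$, be independent uniform angles, and let
\[
D_i(s,s'):=\rho\sum_jw_{ji}\big(1-\cos(\theta_{j,s}-\theta_{j,s'})\big).
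\]
We apply Fourier inversion to $Y_j(x)-Y_j(x')$ in each cell, together with the inequality
\begin{equation}
\label{eq:char}
|1-w+we^{\mathrm i\phi}|\leq e^{-w(1-w)(1-\cos\phi)}.
\end{equation}
This gives $\Pr_A[Y(x')=Y(x)]\leq\E_\theta\exp(-\sum_iD_i(x_i,x_i'))$. For fixed $\theta$, the sum over $x'$ now factorizes:
\begin{equation}
\label{eq:factor}
Z_g(x)\leq\E_\theta\prod_i\sum_{s}\pi_i(s)\,e^{g_i(x_i,s)-D_i(x_i,s)}.
\end{equation}
Let $\sigma_i^\theta$ be the partition into connected components of the graph that joins $s$ and $s'$ when $D_i(s,s')\leq\Lambda$. We establish two facts about the random profile $\sigma^\theta$.

\emph{It takes few values.} The graphs are determined by the signs of $n\binom d2$ affine functions of the $m\binom d2$ variables $\cos(\theta_{j,s}-\theta_{j,s'})$. An arrangement of $a\geq b$ hyperplanes in $\mathbb R^b$ has at most $(ea/b)^b$ regions. Hence $\sigma^\theta$ lies in a fixed family $\mathcal F$ with $|\mathcal F|\leq e^{Cm\Lambda}$.

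\emph{Each value is unlikely.} We claim that for every profile $\sigma$,
\begin{equation}
\label{eq:vol}
\Pr[\sigma^\theta=\sigma]\leq e^{-G(\sigma)+Cm\Lambda}.
\end{equation}
Let $\omega_j(s,s')$ be the sum of $w_{ji}$ over the users with $\sigma_i(s)=\sigma_i(s')$, and let $U_j=\sum_{s<s'}\omega_j(s,s')(1-\cos(\theta_{j,s}-\theta_{j,s'}))$. Since $\sqrt{D_i}$ obeys the triangle inequality, $D_i\leq d^2\Lambda$ within each block of $\sigma_i^\theta$. Thus $\sigma^\theta=\sigma$ implies $\sum_jU_j\leq Cn\Lambda$, and so
\[
\Pr[\sigma^\theta=\sigma]\leq e^{Cm\Lambda}\prod_j\E\,e^{-\epsilon U_j}.
\]
Let $\Omega_j$ be the maximum, over spanning trees on $\cS$, of the product of $1+\omega_j(s,s')$ over the edges. The angle differences along a tree are independent and uniform, and $\E\,e^{-a(1-\cos\phi)}\leq C(1+a)^{-1/2}$ for a uniform angle $\phi$. Keeping only the edges of the best tree gives $\E\,e^{-\epsilon U_j}\leq C\epsilon^{-d/2}\Omega_j^{-1/2}$. On the other hand, $L_j(\sigma)\preceq\mathcal L_j$, where $\mathcal L_j$ is the graph Laplacian with weights $\omega_j$. By the Cauchy--Binet formula, $\det(I+\mathcal L_j)$ is a sum over forests of products of edge weights, with bounded coefficients. Hence $\det(I+L_j(\sigma))\leq C\Omega_j$, and Lemma \ref{lem:struct} yields \eqref{eq:vol}.

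When $\sigma^\theta=\sigma$, the values $s\notin\sigma_i(x_i)$ contribute at most $e^{1-\Lambda}=\epsilon$ to the $i^{\text{th}}$ factor of \eqref{eq:factor}. This factor is thus at most
\[
W_i^\sigma(x_i):=\epsilon+\sum_{s\in\sigma_i(x_i)}\pi_i(s)e^{g_i(x_i,s)}.
\]
The two facts now give
\begin{equation}
\label{eq:max}
\ln Z_g(X)\leq Cm\Lambda+\max_{\sigma\in\mathcal F}\Big[\sum_i\ln W_i^\sigma(X_i)-G(\sigma)\Big].
\end{equation}
Fix $\sigma$, and write $p=\pi_i(\sigma_i(X_i))$. Then
\[
\ln W_i^\sigma(X_i)\leq\ln p+\ln\E\big[e^{g_i(X_i,X_i^\sigma)}\mid X_i\big]+e\epsilon/p,
\]
and $\E[1/p]\leq d$. The sum in \eqref{eq:max} therefore has mean at most $\Psi_g(\sigma)-\sH(\sigma)+Cm$. The variables $B_i=2-\ln W_i^\sigma(X_i)$ are independent, and $0\leq B_i\leq3-\ln p$, so $\E B_i^2\leq C$. For $z\geq0$ we have $\E\,e^{-zB_i}\leq\exp(-z\E B_i+z^2\E B_i^2/2)$. By Chernoff's bound, the sum exceeds its mean by $u'$ with probability at most $e^{-cu'^2/n}$. Taking $u'=C\xi n+u$ and a union bound over $\mathcal F$ proves the first statement. The second follows by integration, as $\sqrt n\leq\xi n$.
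\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $X'$ be an independent draw from the posterior of $X$ given $(A,Y)$. It equals $x'$ with probability $\Pr[X=x']\,\mathds 1\{Y(x')=Y\}/P_A(Y)$. Jensen's inequality, first over $X'$ and then over $A$, gives
\[
\E\,g(X,X')\leq\E\ln Z_g(X)+H(Y\mid A).
\]
With $g=0$, Lemma \ref{lem:key} shows that $H(Y\mid A)\geq f(1)-C\xi n$. Together with Lemma \ref{lem:upper}, this proves (a). For general $g$, the two lemmas give
\begin{equation}
\label{eq:transfer}
\E\,g(X,X')\leq\max_\sigma\,[\Psi_g(\sigma)-F(\sigma)+f(1)]+C\xi n.
\end{equation}

Towards (b), let $\nu_i^s=\pi_i(\cdot\mid\sigma_i^*(s))$, chosen arbitrarily on null blocks, and let
\[
k_i(s,s'):=\mathds 1\{s=s'\}-2\nu_i^s(s')+\nu_i^s(s)\in[-2,2].
\]
We have $\Pr[X_i=X_i']=\E\|\mu_i\|_2^2$ and $\E\,\nu_i^{X_i}(X_i)=\E\|\nu_i^{X_i}\|_2^2$. Hence
\[
\E\,k_i(X_i,X_i')=\E\|\mu_i-\nu_i^{X_i}\|_2^2,
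\]
which is the quantity to be bounded. In the same way,
\[
\E\,k_i(X_i,X_i^\sigma)=\E\|\pi_i(\cdot\mid\sigma_i(X_i))-\nu_i^{X_i}\|_2^2.
\]
Compare the two distributions on the right with the prior conditioned on $(\sigma_i\wedge\sigma_i^*)(X_i)$. The expected relative entropies are $H_i(\sigma_i\wedge\sigma_i^*)-H_i(\sigma_i)$ and $H_i(\sigma_i\wedge\sigma_i^*)-H_i(\sigma_i^*)$. Pinsker's inequality and the submodularity of $\sH$ give
\begin{align*}
\sum_i\E\,k_i(X_i,X_i^\sigma)&\leq4\big(2\sH(\sigma\wedge\sigma^*)-\sH(\sigma)-\sH(\sigma^*)\big)\\
&\leq4\big(\sH(\sigma\wedge\sigma^*)-\sH(\sigma\vee\sigma^*)\big).
\end{align*}
Next, add the inequalities $f(1-\eta)\leq F_{1-\eta}(\sigma\wedge\sigma^*)$ and $f(1+\eta)\leq F_{1+\eta}(\sigma\vee\sigma^*)$. By the submodularity of $F$,
\[
\eta\big(\sH(\sigma\wedge\sigma^*)-\sH(\sigma\vee\sigma^*)\big)\leq F(\sigma)-f(1)+\Delta.
\]
Now take $g_i=\tau k_i$ with $\tau=\min\{\eta,\sqrt\xi\}/4$. By Hoeffding's lemma,
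\[
\Psi_g(\sigma)\leq\frac{4\tau}\eta\big(F(\sigma)-f(1)+\Delta\big)+2\tau^2n.
\]
Since $4\tau\leq\eta$ and $F(\sigma)\geq f(1)$, the right side of \eqref{eq:transfer} is at most $4\tau\Delta/\eta+2\tau^2n+C\xi n$. Dividing by $\tau n$ proves (b).
\end{proof}

In the next section, we use Theorem \ref{thm:main} and its lemmas to decide which collections of releases are safe.

\section{Linkage-Robustness via an Entropy Budget}
\label{sec:robust}
\subsection{An Algorithm for Auditing Releases}
Although there are exponentially many profiles, the best one can be found efficiently. We use the following result of Kolmogorov, Thapper, and \v Zivn\'y \cite{ktz}: a sum of functions of bounded arity with values in $\mathbb Q\cup\{\infty\}$, each submodular on a fixed finite lattice, can be minimized in polynomial time by linear programming. Our procedure is shown as Algorithm \ref{alg:audit}. It needs only the priors and the participation probabilities.

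\begin{algorithm}[t]
\caption{Predicting the outcome of linkage}
\label{alg:audit}
\begin{algorithmic}[1]
\Procedure{Audit}{$w,\pi,\lambda$}
\State For each cell $j$, draw $M=\lceil Cn^4\rceil$ independent sequences $I_1,\ldots,I_{\lceil v_j\rceil}$.
\State For each user $i$, create a partition-valued variable $\sigma_i$ with cost $\lambda H_i(\sigma_i)$.
\State For each prefix $T$ of each sequence, of length $k$ say, create a variable $\zeta_T$ with cost $r(\zeta_T)/(2kM)$.
\State Minimize the total cost, subject to $\sigma_i$ refining $\zeta_T$ whenever $i$ occurs in $T$, and return $\sigma$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:audit}
For fixed $d$, $m\leq n$, and $\lambda\in[0,2]$, \textsc{Audit} runs in polynomial time. With probability at least $1-e^{-n}$, its optimal cost is within $1/2$ of $f(\lambda)$, and its output obeys $F_\lambda(\sigma)\leq f(\lambda)+1$.
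\end{proposition}
\begin{proof}
Given $\sigma$, the best choice is $\zeta_T=\bigvee_{i\in T}\sigma_i$. The total cost of the $\zeta_T$ is then an average of $M$ independent variables in $[0,dn(1+\ln n)]$ with mean $G(\sigma)$. By Hoeffding's inequality and a union bound over at most $d^{dn}$ profiles, it is within $1/4$ of $G(\sigma)$ for all $\sigma$, with the stated probability.

The submodular functions on a fixed lattice form a rational polyhedral cone, so each $\lambda H_i$ can be replaced by a rational submodular function within $1/(4n)$ of it. The function $r$ is submodular, as in Lemma \ref{lem:struct}. Each constraint defines a sublattice, and so is a submodular function with values in $\{0,\infty\}$. Hence \cite{ktz} applies.
\end{proof}

Three runs, with $\lambda\in\{1-\eta,1,1+\eta\}$, thus produce a profile $\sigma^*$ together with an estimate of the term $\Delta$ in Theorem \ref{thm:main}.

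\subsection{Degradation Along a Staircase}
In many cases the minimizer has a closed form. Let $h(v):=\sum_{k\leq\lceil v\rceil}\frac1{2k}$, which is $\frac12\ln v+O(1)$ for $v\geq1$. We define the \emph{charge} of user $i$, her \emph{budget}, and an upper threshold, by
\begin{gather*}
\gamma_i:=\sum_jw_{ji}\frac{h(v_j)}{v_j},\qquad\beta_i:=\min_{|\sigma|\geq2}\frac{H_i(\sigma)}{|\sigma|-1},\\
\overline\beta_i:=\max_{|\sigma|<d}\frac{H(X_i)-H_i(\sigma)}{d-|\sigma|},
\end{gather*}
where $\sigma$ ranges over partitions of $\cS$.

\begin{corollary}
\label{cor:stair}
Fix $\eta\in(0,1)$, and let $n\to\infty$ with $m=o(n)$. Each of the following conclusions holds up to $o(1)$, with probability $1-o(1)$, for all but $o(n)$ users.
\begin{enumerate}
\item[(i)] If $\gamma_i\leq(1-\eta)\beta_i$ for all $i$, then $\mu_i=\pi_i$.
\item[(ii)] If $\gamma_i\geq(1+\eta)\overline\beta_i$ for all $i$, then $\mu_i(X_i)=1$.
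\item[(iii)] Let all users have a fixed prior $p_1\geq\cdots\geq p_d>0$, and let $\gamma_i\to\gamma$ uniformly. Suppose that
\[
\sum_{s\leq\ell}p_s\ln\frac{p_1+\cdots+p_\ell}{p_s}-\gamma(\ell-1)
\]
has a unique maximizer $\ell=\ell(\gamma)\in[d]$. Then $\mu_i(X_i)=1$ if $X_i>\ell(\gamma)$, and otherwise $\mu_i$ is the prior conditioned on $[\ell(\gamma)]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $r(\sigma_{I_1}\vee\cdots\vee\sigma_{I_k})\geq r(\sigma_{I_1})$, we have
\begin{equation}
\label{eq:charge}
G_j(\sigma)\geq\frac{h(v_j)}{v_j}\sum_iw_{ji}\,r(\sigma_i),
\end{equation}
with equality when all the $\sigma_i$ coincide. Suppose that a single partition minimizes $\lambda H_i(\cdot)+\gamma_ir(\cdot)$ for every $i$ and for $\lambda=1\pm\eta$. The corresponding constant profile then minimizes $F_{1\pm\eta}$, and Theorem \ref{thm:main} applies with $\Delta=0$.

The trivial partition has this property in (i), and the partition into singletons has it in (ii). In (iii), consider the partitions with $d-\ell+1$ blocks. The one that merges $[\ell]$ has the least entropy, since its block probabilities majorize those of the others. Its entropy is $H(X_i)$ minus the displayed sum over $s$. Hence the partition that merges $[\ell(\gamma)]$ has the required property, for a small enough fixed $\eta$ and all large $n$.
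\end{proof}

The budget is sharp: in (iii), any $\gamma>\beta_i$ gives $\ell(\gamma)<d$, so that almost all holders of the rarest value are identified. Note that the staircase $\ell(\gamma)$ does not depend on how the classes of different owners overlap.

\begin{remark}
Let every dataset consist of one class, with all $w_{ji}=1/2$, so that $\gamma_i\sim t\ln n/(2n)$. Disclosure begins at $t\sim2\beta_in/\ln n$. It is complete at $t\sim2\overline\beta_in/\ln n$, the threshold of \cite{alaoui,sc}. At both points, all $d$ values survive the intersection, except with probability at most $tde^{-np_d/2}$.
\end{remark}

\begin{remark}
In general, a user's own charge does not decide her outcome. Let $d=2$ with uniform priors, and let two equal groups join each of $t\sim an/\ln n$ one-class datasets with different constant probabilities. If at least $n/\ln n$ of the $\sigma_i$ are trivial, Lemma \ref{lem:struct} gives $G(\sigma)=an/2+o(n)$. Otherwise $\sH(\sigma)=n\ln2-o(n)$. Hence $f(\lambda)=n\min\{a/2,\lambda\ln2\}+o(n)$, and both groups are exposed together at $a=2\ln2$, however unequal their charges are.
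\end{remark}

\subsection{A Composition Theorem for Every User}
The results so far allow $o(n)$ exceptional users. We now consider a specific user $0$, in addition to the $n$ others, who belongs to an \emph{arbitrary} fixed set $J$ of cells that is known to the adversary. A member of the population is covered by conditioning on her memberships and deleting her from $[n]$.

Let $R_0\subseteq[n]$ be the union of the supports of the cells in $J$, and let $N:=|R_0|$. Let $R_{a+1}$ be the union of the supports that meet $R_a$. We call the system \emph{$\kappa$-regular} if:
\begin{enumerate}
\item $|R_a|\leq(a+1)^\kappa N$ for all $a\geq0$;
\item $v_j\geq N^{1/\kappa}$ for all $j$, and $w_{ji}\leq\kappa v_j/N$ for all $j\in J$ and all $i$;
\item $\pi_i(s)\geq1/\kappa$ for all $i\in[n]$ and $s\in\cS$.
\end{enumerate}
For example, let the owners use different contiguous generalizations whose classes each cover between $M$ and $2M$ people. The first two conditions then hold with an absolute $\kappa$ if $v_j\geq\sqrt M>1$ and the participation probabilities within each class differ by at most a factor of two.

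\begin{theorem}
\label{thm:comp}
Suppose that the system is $\kappa$-regular and that $\gamma_i\leq(1-\eta)\beta_i$ for all $i\in[n]$, where $\eta\in(0,1)$. Let $\mathbb P_s$ be the law of the adversary's view when $X_0=s$. Then, for all $s,s'\in\cS$,
\[
\Hel^2(\mathbb P_s,\mathbb P_{s'})\leq K\sum_{j\in J}\frac1{v_j},
\]
where $K$ depends only on $d,\rho,\kappa,\eta$. If $\ln\ell<H(X_0)$, then user $0$ has posterior $(\ell,K'\sum_{j\in J}1/v_j)$-diversity, where $K'$ depends in addition on $H(X_0)-\ln\ell$.
\end{theorem}

In particular, a user who is in $O(v/\ln v)$ classes of expected size $v$ has failure probability $O(1/\ln v)$. The proof needs a discrete form of an inequality of Lions and Villani \cite{lv}.

\begin{lemma}
\label{lem:lv}
Let $(u_k)_{k\in\mathbb Z}$ be nonnegative and finitely supported, and let $D_k=u_{k+1}^2-2u_k^2+u_{k-1}^2$. Then $\sum_k(u_{k+1}-u_k)^4\leq C\sum_kD_k^2$.
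\end{lemma}
\begin{proof}
Suppressing the index, write $a=u_{k+1}-u_k$ and $b=u_k-u_{k-1}$. Then $D=2u(a-b)+a^2+b^2$ and $u\geq\max\{-a,b\}$. Summation by parts gives $\sum2u(a^3-b^3)=-\sum(a^4+b^4)$, and hence
\begin{equation}
\label{eq:parts}
\sum D\,(a^2+ab+b^2)=\sum ab(a+b)^2.
\end{equation}
If $ab>0$ and $1/4\leq a/b\leq4$, then $(a^2+b^2)^2\leq5ab(a+b)^2$. In all other cases, $a^2+b^2\leq3|D|$. Indeed, $a\geq b$ gives $D\geq a^2+b^2$, while $a\leq0\leq b$ gives $D\leq-(a^2+b^2)$. If $0<4a<b$, then $D\leq a^2+2ab-b^2\leq-7b^2/16$, and the remaining case is the mirror image of this one.

Since $|ab|(a+b)^2\leq(a^2+b^2)^2$, every index satisfies
\[
(a^2+b^2)^2\leq5ab(a+b)^2+54D^2.
\]
Let $T=\sum(a^2+b^2)^2$. By \eqref{eq:parts} and Cauchy--Schwarz, $T\leq8\|D\|_2\sqrt T+54\|D\|_2^2$. Thus $T\leq C\|D\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
In this proof, constants and asymptotic notation may depend on $d,\rho,\kappa,\eta$. Since $v_j\leq N$ for $j\in J$, we may assume that $N$ is large. Fix $s\neq s'$, and positive integers $b$ and $Q$ such that
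\begin{equation}
\label{eq:choice}
(1-\eta)^b(b+1)^\kappa\ln d+\frac{2d}{\eta Q}\leq\frac1{8\kappa^3}.
\end{equation}

\emph{Step 1: Localization.} Give the adversary the values of all users in $[n]\setminus R_b$, which can only increase the Hellinger distance. After their contributions are subtracted, the users in $R_b$ and the cells meeting $R_b$ remain. As $\gamma_i\leq\beta_i\leq1$, the sum of $h(v_j)$ over these cells is at most $|R_{b+1}|$. There are hence $O(N/\ln N)$ of them. Likewise $\sum_{j\in J}h(v_j)\leq N$, so we can split $J$ into groups $J_1,\ldots,J_Q$, each with $\sum_{j\in J_q}h(v_j)\leq2N/Q$.

Let $Y$ now denote the histograms without user $0$, and for an integer shift $z$ let
\[
\varphi(z):=\E_A\sum_y\big(\sqrt{P_A(y)}-\sqrt{P_A(y-z)}\big)^2.
\]
The function $\sqrt\varphi$ is even and subadditive. Let $\bz=\be_s-\be_{s'}$, and let $\bz_j$ be the shift of cell $j$ by $\bz$. Then
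\[
\Hel^2(\mathbb P_s,\mathbb P_{s'})\leq\varphi\Big(\sum_{j\in J}\bz_j\Big)\leq Q\sum_q\varphi\Big(\sum_{j\in J_q}\bz_j\Big).
\]

\emph{Step 2: Reduction to one cell.} Fix $q$. For each $j\in J_q$, add a \emph{twin} cell $j'$ with the same participation probabilities and independent memberships. Let $\varphi'$ refer to the enlarged system, and let $\mathbf d_j=\bz_j-\bz_{j'}$. Discarding the twins shows that $\varphi(\sum_j\bz_j)\leq\varphi'(\sum_j\mathbf d_j)$, where the sums are over $J_q$. Exchanging a cell with its twin preserves the model, so $\varphi'(\sum_j\pm\mathbf d_j)$ is the same for every choice of signs.

We now average over the signs, as in Enflo's inequality \cite{enflo}. By Parseval's identity, $\varphi'(z)$ is the integral of $1-\cos(\theta\cdot z)$ against a nonnegative measure that does not depend on $z$. The averaged integrand is $1-\prod_j\cos(\theta\cdot\mathbf d_j)$, which is at most $\sum_j(1-\cos(\theta\cdot\mathbf d_j))$. Therefore
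\[
\varphi\Big(\sum_{j\in J_q}\bz_j\Big)\leq\sum_{j\in J_q}\varphi'(\mathbf d_j)\leq4\sum_{j\in J_q}\varphi'(\bz_j).
\]
It remains to prove that $\varphi'(\bz_j)=O(1/v)$ for a fixed $j\in J_q$, where $v:=v_j$.

\emph{Step 3: The other cells leave cell $j$ uncertain.} In this step, $F$, $f$, $P_A$, and $Z_g$ refer to the enlarged system with cell $j$ removed, and $X'$ is a posterior draw in that system. Call $(x,x')$ \emph{good} if, for all distinct $l,l'\in\cS$,
\begin{equation}
\label{eq:good}
\sum_iw_{ji}\mathds 1\{x_i=l,\ x_i'=l'\}\geq v/(2\kappa^2).
\end{equation}
We show that $(X,X')$ is good except with \emph{negligible} probability, meaning $O(N^{-a})$ for every fixed $a$.

First, except with negligible probability,
\begin{equation}
\label{eq:typical}
P_A(Y)\geq e^{-f(1)-o(N)}.
\end{equation}
To see this, let $\sigma$ minimize $F$. By Hoeffding's inequality, $\sigma(X)$ lies in a fixed set of size $\exp(\sH(\sigma)+N^{2/3})$, except with negligible probability. For each cell $k$, the vector $Y_k-\E[Y_k\mid A,\sigma(X)]$ is a sum of independent, bounded, centered vectors with total covariance $\preceq L_k(\sigma)$. By Bernstein's inequality, its image under $(I+L_k)^{-1/2}$ has norm at most $\ln^2N$, except with negligible probability. This leaves at most $C(\ln N)^{2d}\det(I+L_k)^{1/2}$ integer values for $Y_k$. There are $O(N/\ln N)$ cells, so by Lemma \ref{lem:struct} these events confine $Y$, given $A$, to a set of size $e^{f(1)+o(N)}$. The points of this set whose probability is below $e^{-\sqrt N}$ times the reciprocal of its size have negligible total mass. This proves \eqref{eq:typical}.

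Next, fix any profile $\sigma$, and let $E_a=\sum_{i\in R_a}H_i(\sigma_i)$. For $a<b$, replace $\sigma_i$ by the trivial partition for all $i\in R_a$. This lowers $\sH$ by $E_a$. It affects only cells supported in $R_{a+1}$, and these lost no users in Step 1. By \eqref{eq:charge} and the bound $G_k\leq(d-1)h(v_k)$, the original cells raise $G$ by at most
\[
\sum_{i\in R_{a+1}}\gamma_i(|\sigma_i|-1)\leq(1-\eta)E_{a+1},
\]
and the twins raise it by at most $2dN/Q$. The new profile has value at least $f(1)$, so
\[
E_a\leq(1-\eta)E_{a+1}+F(\sigma)-f(1)+2dN/Q.
\]
Iterating and using \eqref{eq:choice}, we obtain
\begin{equation}
\label{eq:local}
E_0\leq(F(\sigma)-f(1))/\eta+N/(8\kappa^3).
\end{equation}

Now fix $l\neq l'$, let $\tau=\min\{\eta,1/(8\kappa^3)\}$, and take
\[
g_i(x_i,x_i')=-\tau\,\frac{Nw_{ji}}{\kappa v}\,\mathds 1\{x_i=l,\ x_i'=l'\}\in[-\tau,0].
\]
These functions vanish for $i\notin R_0$. We have $\Pr[X_i=l,X_i^\sigma=l']\geq\kappa^{-2}-H_i(\sigma_i)$: this is clear if $\sigma_i$ is trivial, and otherwise $H_i(\sigma_i)\geq1/\kappa$. Hoeffding's lemma gives $\Psi_g(\sigma)\leq-\tau N/\kappa^3+\tau E_0+\tau^2N$. By \eqref{eq:local},
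\[
\Psi_g(\sigma)-F(\sigma)\leq-f(1)-3\tau N/(4\kappa^3).
\]
Lemma \ref{lem:key} then shows that, except with negligible probability,
\[
\ln Z_g(X)\leq-f(1)-5\tau N/(8\kappa^3)+o(N).
\]
If \eqref{eq:good} fails for $l,l'$, then $g(x,x')>-\tau N/(2\kappa^3)$. Given $X$, the probability that this happens for $(X,X')$ while \eqref{eq:typical} holds is thus at most
\[
e^{f(1)+o(N)+\tau N/(2\kappa^3)}Z_g(X).
\]
This is $e^{-\Omega(N)}$ under the preceding bound on $Z_g(X)$. A union bound over $l,l'$ completes the step.

\emph{Step 4: Cell $j$ is smooth.} Let $\chi$ be the conditional mass function of $Y_j$ given all memberships and all other histograms. Write $\nabla\chi(y)=\chi(y)-\chi(y-\bz)$, so that $\varphi'(\bz_j)=\E\|\nabla\sqrt\chi\|_2^2$. Let $\bar y=\E Y_j$, and define the weight
\[
\omega(y):=\sum_\zeta e^{\zeta\cdot(y-\bar y)},\qquad\zeta\in\{\pm\be_l/\sqrt v:l\in\cS\}.
\]
The function $\chi$ lives on a hyperplane of fixed coordinate sum, over which $\sum_y\omega(y)^{-2}=O(v^{(d-1)/2})$. Also, $\omega(y-\bz)/\omega(y)=1+O(v^{-1/2})$. By Cauchy--Schwarz, and Lemma \ref{lem:lv} applied on each line in direction $\bz$,
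\begin{align}
\|\nabla\sqrt\chi\|_2^2&\leq2\sum_y\frac{(\nabla\sqrt{\chi\omega}\,(y))^2}{\omega(y)}+O(1/v)\notag\\
&\leq O(v^{(d-1)/4})\,\|\nabla^2(\chi\omega)\|_2+O(1/v).\label{eq:smooth}
\end{align}

Fix $\zeta$ and let $\chi_\zeta(y)=\chi(y)e^{\zeta\cdot(y-\bar y)}$. For a vector $\theta$ of $d$ independent uniform angles, Parseval's identity gives
\[
\|\nabla^2\chi_\zeta\|_2^2=\E_\theta\,|1-e^{\mathrm i\theta\cdot\bz}|^4\,|\widehat{\chi_\zeta}(\theta)|^2.
\]
The row $A_j$ is independent of the pair $(X,X')$ from Step 3. Hence, with $Y_j'=Y_j(X')$,
\[
\E|\widehat{\chi_\zeta}(\theta)|^2=\E\,e^{\zeta\cdot(Y_j+Y_j'-2\bar y)+\mathrm i\theta\cdot(Y_j-Y_j')}.
\]
Average first over $A_j$. The result is $\Gamma:=\E_{A_j}e^{\zeta\cdot(Y_j+Y_j'-2\bar y)}$ times
\[
\prod_i\big(1-\widetilde w_i+\widetilde w_ie^{\mathrm i(\theta_{X_i}-\theta_{X_i'})}\big),
\]
where the odds of $\widetilde w_i$ are within a factor $e^2$ of those of $w_{ji}$. The product has modulus at most $1$. For a good pair, \eqref{eq:char} bounds its modulus by $\exp(-\Omega(v)\sum_l(1-\cos(\theta_l-\theta_{s'})))$, whose integral against $|1-e^{\mathrm i\theta\cdot\bz}|^4$ is $O(v^{-2-(d-1)/2})$.

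The vectors $Y_j$ and $Y_j'$ have the same law, and each coordinate is a sum of independent Bernoulli variables with total mean at most $v$. Thus $\E\,\Gamma^2\leq\E\,e^{4\zeta\cdot(Y_j-\bar y)}=O(1)$. By Cauchy--Schwarz and Step 3, the pairs that are not good contribute a negligible amount. As $v\leq N$, we obtain
\[
\E\|\nabla^2\chi_\zeta\|_2^2=O(v^{-2-(d-1)/2}).
\]
Summing over $\zeta$ and using \eqref{eq:smooth} gives $\varphi'(\bz_j)=O(1/v)$, which proves the first statement.

Finally, let $\mathbb P=\sum_s\pi_0(s)\mathbb P_s$. By Bayes' rule and convexity,
\[
\E\,\Hel^2(\mu_0,\pi_0)=\sum_s\pi_0(s)\Hel^2(\mathbb P_s,\mathbb P)\leq\max_{s,s'}\Hel^2(\mathbb P_s,\mathbb P_{s'}).
\]
The second statement follows from Markov's inequality and the uniform continuity of entropy.
\end{proof}

\section{Numerical Results}
\label{sec:num}
Table \ref{tab:num} evaluates the thresholds of Corollary \ref{cor:stair} for a three-valued prior and for the two priors on $50$ diseases used in \cite{rt}. If every class has expected size $v$, a user who is in $k$ datasets on average has charge $kh(v)/v$. The last two columns give the values of $k$ at which this charge reaches $\beta$ and $\overline\beta$, for $v=10^4$. They are evaluations of the limiting formula, and are not guarantees at this class size.

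\begin{table}[h]
\centering
\begin{tabular}{||l|c|c|c|c||}
\hline
Prior & $\beta$ & $\overline\beta$ & First & Complete\\
\hline\hline
$(0.6,0.3,0.1)$ & 0.325 & 0.573 & 664 & 1171\\
Uniform, $d=50$ & 0.080 & 0.080 & 163 & 163\\
$p_s\propto0.95^s$, $d=50$ & 0.028 & 0.112 & 58 & 229\\
\hline
\end{tabular}
\caption{Thresholds in nats, and the numbers of datasets per user at first and at complete disclosure}
\label{tab:num}
\end{table}

With the uniform prior, $\ell(\gamma)$ drops from $50$ to $1$ in a single step. With the geometric prior, it descends gradually to $13$ and then drops to $1$. In the latter case, patients with the rarest disease are identified after about a quarter of the releases needed for complete reconstruction.

\section{Conclusions}
\label{sec:conc}
In this paper, we characterized the outcome of the optimal linkage attack on generalized datasets with independent participation. For almost every user, the attack reveals one block of a partition of the sensitive values and nothing else, and the partitions solve a submodular program that can be optimized in polynomial time. From this we obtained a sharp budget for releases, the staircase along which diversity falls beyond the budget, and an additive composition theorem within it.

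Several questions remain. Our bound for every user needs regularity, and we do not know whether the budget alone suffices when all classes are large. Our constants depend on $d$, so alphabets that are comparable in size to the classes require a finer analysis. The same holds for generalizations chosen after seeing the sensitive values. Finally, we predict the outcome of the attack efficiently but do not give an efficient attack, and a computationally bounded adversary may permit more releases.

\end{document}
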